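# Learning Multiple Classes as Well as the Best Chain, Tree or Code

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass problem is usually split into binary problems, arranged as a classifier chain, a tree or an output code. The right arrangement saves data, because a difficult boundary shared by many classes is then learned only once. Liu, Tsang and Müller (2017) measure a chain by the sum $Q$ of its inverse squared margins and ask for the class order that minimizes it. We show that the guarantee of the best arrangement can be reached without searching for it.

Given $m$ examples from $q$ classes, one semidefinite program has error $\tilde O((Q+q\sqrt Q)/m)$, where $Q$ is the cost of the best of all $q!$ chains. A second has error $\tilde O((Q+q^2\sqrt Q)/m)$, where $Q$ is the cost of the best of all trees and codes. Both bounds hold for every distribution and allow soft margins. Up to logarithms they are optimal once $Q\ge q^2$ and $Q\ge q^4$, respectively, where they improve the known efficient guarantees by factors $q$ and $q^2$. The main step determines, up to a constant, the fat shattering dimension of a class of linear classifiers with shared weights. We also prove that some overhead is unavoidable: under subexponential hardness of learning with errors, no efficient learner of any form attains $\tilde O(Q/m)$ for all chains.

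**Keywords:** Multiclass Classification, Classifier Chain, Output Codes, Fat Shattering Dimension, Computational Sample Complexity

## 1. Introduction

Suppose that a photograph must be assigned to one of $q$ insect species. Telling moths from butterflies may be delicate, while telling one moth from another is easy. One-vs-one (OVO) pays for the delicate boundary once for every moth and butterfly pair. A tree that asks this question first pays for it once. The learner, however, is not told which tree to use.

Liu, Tsang and Müller (2017) study this issue for classifier chains, which decide the classes one after another. Their error bound is proportional to $Q'=\sum_v 1/(\gamma^v)^2$, where $\gamma^v$ is the margin of the $v$-th classifier. Their easy-to-hard paradigm seeks the order with the smallest $Q'$. The purpose of that search is a small test error, so we ask about the error directly.

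*Can an efficient learner generalize as well as the globally optimal chain?*

We give a positive answer up to an additive term, and extend it to every decomposition into binary problems. The table lists the numerators of the error bounds, without logarithms. In each row, $Q$ is the cost of the best arrangement.

| Competing with | Earlier efficient guarantee | This paper | Necessary for any learner |
|---|---|---|---|
| all chains | $qQ$ | $Q+q\sqrt Q$ (Theorem 13) | $Q$ |
| all trees and codes | $q^2Q$ | $Q+q^2\sqrt Q$ (Corollary 10) | $Q$ |

Our learner outputs neither a chain nor a tree. It trains all pairwise comparisons together, under a norm that charges a weight vector once however often it is reused. Rademacher complexity gives no distribution-free benefit for this norm. The benefit appears in the fat shattering dimension: for $n$ comparisons and squared norm $Q$, the dimension is of order $Q+n\sqrt Q$ instead of $nQ$ (Theorem 6).

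We then prove two lower bounds. The rate $Q+q^2\sqrt Q$ is minimax optimal, up to logarithms, for the class over which our learner optimizes (Theorem 11). For chains with $Q=O(q)$, every efficient learner needs $2^{(\log q)^{1-\nu}}$ times more than $Q$ examples, for each $\nu>0$, under a standard lattice assumption (Theorem 15). Thus not knowing the order costs only logarithmic factors when $Q\ge q^2$, and costs more than any polylogarithmic factor when $Q=O(q)$.

Section 2 reviews earlier work. Sections 3 and 4 treat general decompositions and chains. Section 5 gives the algorithm, Section 6 gives two applications, and Section 7 concludes.

**Notations:** The examples $(x_t,y_t)$, $t\in[m]$, are drawn independently from a distribution $D$ on $\mathbb R^d\times[q]$, with $m,q\ge2$ and $\|x\|\le1$. Thresholds are absorbed into a constant input coordinate. We write $er_D[G]=P(G(x)\ne y)$ and $(a)_+=\max\{a,0\}$. Matrices carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants, and
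$$\kappa_n(Q)=Q+n\sqrt Q .$$

## 2. Related Work and Problems

### 2.1 The Order of a Chain

Classifier chains are due to Read et al. (2009), and Read et al. (2021) survey the heuristics for ordering them. Liu and Tsang (2015) introduce the objective $Q'$, and Liu et al. (2017) carry it over to multiclass problems.

Theorem 17 of Liu et al. (2017) states that a polynomial-time dynamic program minimizes $Q'$. That program retains one set of classes for each length and last class, and the proof does not show that a retained set extends to an optimal order. Corollary 16 shows that the statement is false under our lattice assumption.

Their greedy algorithm does have a guarantee. At each step, consider the remaining class that comes first in the optimal order. It is available at no more than its optimal cost. Hence every greedy step costs at most $Q$, and the total is at most $qQ$.

### 2.2 Trees and Codes

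Allwein et al. (2000) unify one-vs-rest, OVO and the output codes of Dietterich and Bakiri (1995). Crammer and Singer (2002) study the design of codes and prove NP-hardness for a discrete version of that problem. Daniely et al. (2012) compare these schemes in terms of the input dimension.

OVO can imitate any decomposition by copying each binary classifier to every pair that it separates. This gives $qQ$ for chains and $q^2Q$ in general. We know of no better distribution-free guarantee in terms of $q$ and $Q$ for an efficient learner.

### 2.3 Shared Weights

Matrix norms are a standard way to share weights between classes or tasks (Amit et al., 2007; Argyriou et al., 2008). The norm used here is the classical 2-summing norm, a hybrid of the trace norm and the max norm. Srebro and Shraibman (2005) analyze the max norm through Grothendieck's inequality.

The closest bounds are those of Maurer and Pontil (2013) for the trace norm. They show a gain from sharing when the input covariance has small operator norm. We need no such condition.

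We borrow three further ideas.

- The link between shattering and $\ell_1$ lower estimates appears in Mendelson and Schechtman (2004).
- Treating leading eigenvectors separately is familiar from local complexity bounds (Bartlett et al., 2005).
- Hazan et al. (2012) compete with all permutations by factorizing triangular matrices.

## 3. Learning as Well as the Best Decomposition

### 3.1 Decompositions

**Definition 1.** *A decomposition $\mathcal T$ is a finite family of pairs $(P_v,N_v)$ of disjoint sets of classes, such that any two classes lie on opposite sides of some pair. Let $s_v=1$ on $P_v$ and $s_v=-1$ on $N_v$. The cost of $\mathcal T$ on the sample is*
$$Q(\mathcal T)=\sum_v\min_{w_v}\Big[\|w_v\|^2+\sum_{t:\,y_t\in P_v\cup N_v}\big(1-s_v(y_t)\langle w_v,x_t\rangle\big)_+^2\Big].$$

This is the sum of the SVM objectives of the binary problems. If they are separable with margins $\gamma^v$, then $Q(\mathcal T)\le\sum_v1/(\gamma^v)^2$. A tree has one pair for each internal node, and a code has one for each column.

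The *chain* with order $\zeta_1,\dots,\zeta_q$ has $P_v=\{\zeta_v\}$ and $N_v=\{\zeta_{v+1},\dots,\zeta_q\}$ for $v<q$. In the model of Liu et al. (2017), the $v$-th classifier also receives the earlier predictions, which we take to be binary. When the sample is classified correctly, these predictions vanish on $P_v\cup N_v$. Dropping their weights shows that our cost is at most their $Q'$.

Let $Q_{\rm all}$ be the least cost of a decomposition and $Q_{\rm chain}$ the least cost of a chain, each raised to $1$ if it is smaller.

### 3.2 The Shared Pairwise Classifier

**Definition 2.** *The shared norm of a matrix $W$ is*
$$\|W\|_\star=\min\{\|A\|_F:\ W=AB,\ \text{every column of }B\text{ has norm at most }1\}.$$

Let $\mathcal Z_n$ be the set of matrices with $n$ columns, at most two of them nonzero and each of norm at most $1$. The number of rows is fixed but arbitrary.

An *encoding* assigns a matrix $Z(x,i,j)=-Z(x,j,i)\in\mathcal Z_n$ to each input $x$ and pair of classes $i\ne j$. Put
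$$f_W(x,y)=\min_{j\ne y}\langle W,Z(x,y,j)\rangle,\qquad L(W)=\sum_{t=1}^m\big(1-f_W(x_t,y_t)\big)_+^2 .$$
At most one class $y$ has $f_W(x,y)>0$. The classifier $G_W$ predicts that class, or class $1$ if there is none. Our learner returns any $\hat W$ that minimizes
$$J(W)=\|W\|_\star^2+L(W)$$
to within an additive $1$. Section 5 shows that this takes polynomial time.

The *pair encoding* has $n=\binom q2$. For $i<j$, the matrix $Z(x,i,j)$ has $x$ in column $(i,j)$ and zeros elsewhere.

**Proposition 3.** *With the pair encoding, $\min_WJ(W)\le Q(\mathcal T)$ for every decomposition $\mathcal T$.*

**Proof.** Let the columns of $A$ be the optimal vectors $w_v$. For $i<j$, choose a pair $v$ that separates $i$ from $j$, and let column $(i,j)$ of $B$ be $s_v(i)e_v$. Then $W=AB$ satisfies $\|W\|_\star^2\le\sum_v\|w_v\|^2$.

For each $t$, the value $f_W(x_t,y_t)$ equals $s_v(y_t)\langle w_v,x_t\rangle$ for some $v$ with $y_t\in P_v\cup N_v$. So the $t$-th term of $L(W)$ is one of the loss terms of example $t$ in $Q(\mathcal T)$. ∎

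### 3.3 Analysis

A ball of the shared norm contains much more than the decompositions. We must show that this enlargement costs little data.

**Definition 4 (Kearns and Schapire, 1990).** *A function class $\mathcal H$ $\gamma$-shatters $Z_1,\dots,Z_M$ if there are numbers $\rho_t$ such that, for every $s\in\{\pm1\}^M$, some $h\in\mathcal H$ has $s_t(h(Z_t)-\rho_t)\ge\gamma$ for all $t$. The largest such $M$ is $fat_{\mathcal H}(\gamma)$.*

We use the positive semidefinite case of Grothendieck's inequality (see Nesterov, 1998). It states that if $\Gamma\succeq0$ and $\|b_k\|\le1$ for all $k$, then
$$\sum_{k,l}\Gamma_{kl}\langle b_k,b_l\rangle\le\frac\pi2\max_{\sigma\in\{\pm1\}^n}\sigma^\top\Gamma\sigma .$$

**Lemma 5.** *For matrices $W,\Theta$ of the same shape with $n$ columns,*
$$|\langle W,\Theta\rangle|\le\sqrt{\pi/2}\;\|W\|_\star\max_{\sigma\in\{\pm1\}^n}\|\Theta\sigma\| .$$

**Proof.** Let $W=AB$, where $B$ has columns $b_k$ of norm at most $1$. Then $|\langle W,\Theta\rangle|\le\|A\|_F\|\Theta B^\top\|_F$, and $\|\Theta B^\top\|_F^2=\sum_{k,l}(\Theta^\top\Theta)_{kl}\langle b_k,b_l\rangle$. Apply the inequality with $\Gamma=\Theta^\top\Theta$. ∎

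Let $\mathcal H_Q$ be the class of functions $Z\mapsto\langle W,Z\rangle$ on $\mathcal Z_n$ with $\|W\|_\star^2\le Q$. The next theorem is the main step of the paper.

**Theorem 6.** *For all $Q,\gamma>0$ and any number of rows,*
$$fat_{\mathcal H_Q}(\gamma)\le27\Big(\frac Q{\gamma^2}+\frac{n\sqrt Q}{\gamma}\Big).$$

**Proof.** By scaling we may take $\gamma=1$. Suppose that $Z_1,\dots,Z_M$ are shattered.

*Step 1: an $\ell_1$ estimate.* Fix $\alpha\in\mathbb R^M$. Let $W^+$ realize the sign pattern of $\alpha$, and let $W^-$ realize the opposite pattern. Then $\langle W^+-W^-,\sum_t\alpha_tZ_t\rangle\ge2\|\alpha\|_1$. By Lemma 5,
$$\|\alpha\|_1\le\sqrt{\pi Q/2}\;\max_\sigma\Big\|\sum_t\alpha_tZ_t\sigma\Big\|\qquad\text{for every }\alpha\in\mathbb R^M.\tag{1}$$

*Step 2: the leading directions.* Let $S=\sum_tZ_tZ_t^\top$, so that $\operatorname{tr}S\le2M$. Put $r=\lfloor\sqrt Q\rfloor$. Let $P$ be the orthogonal projection onto $r$ leading eigenvectors of $S$, or the identity if there are fewer than $r$ rows. With $P_\perp=I-P$,
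$$\|P_\perp SP_\perp\|_{op}\le\frac{2M}{r+1}\le\frac{2M}{\sqrt Q}.\tag{2}$$

*Step 3: coefficients that cancel these directions.* The equation $\sum_t\alpha_tPZ_t=0$ imposes at most $nr$ linear conditions on $\alpha$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto its solution space. Take $\alpha=\Pi g$, where $g$ is a standard Gaussian vector. The variance of $\alpha_t$ is $\Pi_{tt}\in[0,1]$, so
$$E\|\alpha\|_1=\sqrt{2/\pi}\sum_t\sqrt{\Pi_{tt}}\ \ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ \ge\sqrt{2/\pi}\,\big(M-n\sqrt Q\big).\tag{3}$$

*Step 4: the remaining directions.* Fix $\sigma$, and let $H_\sigma$ be the matrix whose $t$-th column is $P_\perp Z_t\sigma$. By Step 3, $\sum_t\alpha_tZ_t\sigma=H_\sigma\Pi g$.

The vector $Z_t\sigma$ is a signed sum of at most two columns of $Z_t$. Hence $\|Z_t\sigma\|\le2$ and $(Z_t\sigma)(Z_t\sigma)^\top\preceq2Z_tZ_t^\top$. Together with (2), this gives
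$$\|H_\sigma\|_F^2\le4M,\qquad\|H_\sigma\|_{op}^2\le4M/\sqrt Q .$$
So the function $g\mapsto\|H_\sigma\Pi g\|$ has mean at most $2\sqrt M$ and Lipschitz constant at most $2\sqrt M\,Q^{-1/4}$. By Gaussian concentration it is sub-Gaussian about its mean with that parameter. The maximal inequality over the $2^n$ sign vectors yields
$$E\max_\sigma\|H_\sigma\Pi g\|\le2\sqrt M\big(1+Q^{-1/4}\sqrt{2n\ln2}\big).\tag{4}$$

*Step 5: comparison.* Take expectations in (1) and insert (3) and (4). Writing $\kappa=\kappa_n(Q)$ and using Cauchy–Schwarz,
$$M-n\sqrt Q\le\pi\sqrt M\Big(\sqrt Q+\sqrt{2\ln2\cdot n\sqrt Q}\Big)\le\pi\sqrt{1+2\ln2}\,\sqrt{M\kappa}\le5\sqrt{M\kappa}.$$
Thus $M\le\kappa+5\sqrt{M\kappa}$, which implies $M\le27\kappa$. ∎

**Remark.** Independent coefficients would not work in Step 3. Suppose that every $Z_t$ contains the same unit vector, and that the $n$ columns are used equally often. Then the Rademacher complexity of $\mathcal H_Q$ is of order $\sqrt{nQ/M}$, which gives only $M=O(nQ)$. This large value comes from a single direction, and $n$ linear conditions remove it.

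We now state the generalization bound.

**Theorem 7.** *Fix an encoding with $n$ columns. For every $D$, with probability at least $1-\delta$, all matrices $W$ satisfy*
$$er_D[G_W]\le\frac Cm\Big(L(W)+\kappa_n\big(1+\|W\|_\star^2\big)\log^2(mq)+\log\frac1\delta\Big).$$

The proof uses two standard lemmas. For a class $\mathcal F$ of functions into $[0,1]$, let $\mathcal N(\mathcal F,M)$ be the largest size, over all lists of $M$ points, of a smallest $1/5$-cover of $\mathcal F$ in the maximum norm on those points.

**Lemma 8 (Alon et al., 1997).** *For $M\ge2$, $\ \ln\mathcal N(\mathcal F,M)\le C\big(1+fat_{\mathcal F}(1/20)\big)\log^2M$.*

**Lemma 9 (Symmetrization).** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$m\,P\big(f(x,y)\le0\big)\le6\,\big|\{t:f(x_t,y_t)<\tfrac12\}\big|+16\ln\frac{2\mathcal N(\mathcal F,2m)}\delta .$$

Lemma 9 is proved in Appendix A.

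**Proof (of Theorem 7).** Fix $Q\ge1$. Let $\mathcal F$ consist of the functions $f_W$ with $\|W\|_\star^2\le Q$, clipped to $[0,1]$. Let $\bar{\mathcal H}$ be $\mathcal H_Q$ clipped in the same way.

Clipping commutes with the minimum over $j$, and that minimum is $1$-Lipschitz in the maximum norm. Hence $\mathcal N(\mathcal F,2m)\le\mathcal N(\bar{\mathcal H},2mq)$. Clipping does not increase the fat shattering dimension, so Theorem 6 and Lemma 8 give
$$\ln\mathcal N(\mathcal F,2m)\le C\kappa_n(Q)\log^2(mq).$$

An error of $G_W$ implies $f_W\le0$, and at most $4L(W)$ examples have $f_W<1/2$. Apply Lemma 9 for every power of two $Q\in[1,2m]$, dividing $\delta$ equally among them. This proves the bound when $1+\|W\|_\star^2\le m$. For other $W$ the right side is at least $1$. ∎

By Proposition 3, the learner's output satisfies $1+J(\hat W)\le3Q_{\rm all}$. We obtain the following.

**Corollary 10 (Best decomposition).** *With the pair encoding, for every $D$ and with probability at least $1-\delta$,*
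$$er_D[G_{\hat W}]\le\frac Cm\Big(\big(Q_{\rm all}+q^2\sqrt{Q_{\rm all}}\big)\log^2(mq)+\log\frac1\delta\Big).$$

### 3.4 Optimality

We say that a chain *separates $D$ at cost $Q$* if there are vectors with $\sum_v\|w_v\|^2\le Q$ whose hinge losses vanish almost surely.

**Theorem 11.** *Let $Q\ge96q$, and consider any learner, efficient or not.*

*(a) Some distribution separated by a chain at cost $Q$ forces expected error at least $c\min\{1,Q/m\}$.*

*(b) With the pair encoding, there are a distribution and a matrix $W$, with $\|W\|_\star^2\le Q$ and $f_W\ge1$ almost surely, that force expected error at least $c\min\{1,(Q+q^2\sqrt Q)/m\}$.*

**Proof.** If $k\ge2$ points can each be given either of two labels freely, then some distribution on them forces expected error at least $c\min\{1,k/m\}$ (Ehrenfeucht et al., 1989).

For (a), take $k=\lfloor Q/2\rfloor$ orthonormal points and label them $1$ or $2$ arbitrarily. Let $w$ be the corresponding signed sum of the points. The chain with $w_1=w$, $w_2=-w$ and all other vectors zero has cost $2k\le Q$. By the proof of Proposition 3, this also gives the term $Q$ in (b).

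For the other term, let $r=\lfloor\sqrt{Q/12}\rfloor$, and let $e_1,\dots,e_q,u_1,\dots,u_r$ be orthonormal. For $i<j$ and $l\le r$, give the point $(e_i+e_j+u_l)/\sqrt3$ either the label $i$ or the label $j$. Put $s_{ijl}=1$ in the first case and $s_{ijl}=-1$ in the second. Let column $(i,j)$ of $W$ be
$$\sqrt3\Big(2e_i-2e_j+\sum_ls_{ijl}u_l\Big).$$
Its score is at least $1$ on every point labeled $i$, and at most $-1$ on every point labeled $j$. So $f_W\ge1$.

Let $A$ be diagonal, with entries $\sqrt{48}$ on the $e_i$ and $\sqrt{6r}$ on the $u_l$. Every column of $A^{-1}W$ has norm $1$. Therefore $\|W\|_\star^2\le48q+6r^2\le Q$, while $r\binom q2$ points are labeled freely. ∎

**Discussion of Rifkin and Klautau's Conjecture.** Rifkin and Klautau (2004) suggest that relations between classes could be exploited to improve on one-vs-rest. Corollary 10 shows that these relations need not be known. Whatever a chain, tree or code gains in the margin bound, one fixed convex program gains too, up to a constant factor and the additive term.

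## 4. Learning as Well as the Best Chain

### 4.1 An Encoding for Chains

The additive term in Theorem 7 is proportional to the number of columns. For chains, $q$ columns suffice. The *chain encoding* is the $qd\times q$ matrix
$$Z(x,i,j)=(e_i\otimes x)\,e_j^\top-(e_j\otimes x)\,e_i^\top\in\mathcal Z_q .$$

**Proposition 12.** *Let $h=\lceil\log_2q\rceil$. With the chain encoding, $\min_WJ(W)\le h^2Q(\mathcal T)$ for every chain $\mathcal T$.*

**Proof.** Write $i\prec j$ if class $i$ precedes class $j$. Let $w_i$ be the optimal vector for class $i$, with $w_i=0$ for the last class. Let the $i$-th block of column $j$ of $W$ be $\mathbf 1[i\prec j]\,w_i$. Then
$$\langle W,Z(x,y,j)\rangle=\begin{cases}\langle w_y,x\rangle&\text{if }y\prec j,\\-\langle w_j,x\rangle&\text{if }j\prec y.\end{cases}$$
As in Proposition 3, $L(W)$ is at most the sum of the loss terms in $Q(\mathcal T)$.

To factorize $W$, write the positions $0,\dots,q-1$ as binary strings of length $h$. Let $a_i$ be the indicator vector of those prefixes of the position of $i$ that are followed by $0$. Let $b_i$ be the indicator vector of those that are followed by $1$. Then $\|a_i\|^2,\|b_i\|^2\le h$.

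Two distinct strings have exactly one common prefix after which they differ. Hence $\langle a_i,b_j\rangle=\mathbf 1[i\prec j]$.

Let the $i$-th block of rows of $A$ be $\sqrt h\,w_ia_i^\top$, and let column $j$ of $B$ be $b_j/\sqrt h$. Then $W=AB$, the columns of $B$ have norm at most $1$, and $\|A\|_F^2\le h^2\sum_i\|w_i\|^2$. ∎

**Theorem 13 (Globally optimal chain).** *With the chain encoding, for every $D$ and with probability at least $1-\delta$,*
$$er_D[G_{\hat W}]\le\frac Cm\Big(\big(Q_{\rm chain}+q\sqrt{Q_{\rm chain}}\big)\log^2q\,\log^2(mq)+\log\frac1\delta\Big).$$

**Proof.** Proposition 12 gives $1+J(\hat W)\le3h^2Q_{\rm chain}$. Apply Theorem 7 with $n=q$. ∎

When $Q_{\rm chain}\ge q^2$, this matches Theorem 11(a) up to logarithms. When $Q_{\rm chain}\ge q$, the additional factor is at most $\sqrt q$.

### 4.2 The Second Term Cannot Be Dropped

We use the subexponential hardness of learning with errors (LWE). Diakonikolas et al. (2022) derive the following form from the assumption that standard LWE with polynomial modulus resists time $2^{O(k^\beta)}$ for every $\beta<1$.

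**Assumption 14.** *Let $s$ be uniform in $\{\pm1\}^k$. An LWE sample is $(a,\langle a,s\rangle+\varepsilon\bmod1)$, where $a$ is uniform in $(\mathbb R/\mathbb Z)^k$ and $\varepsilon$ is a centered Gaussian of width $\Theta(1/k)$. For every $\beta<1$, no algorithm running in time $2^{O(k^\beta)}$ distinguishes independent LWE samples from uniform pairs with constant advantage.*

**Theorem 15.** *Suppose that Assumption 14 holds, and fix $\nu\in(0,1)$. No polynomial-time learner achieves expected error at most $1/5$ from*
$$m=\big\lfloor q\,2^{(\log_2q)^{1-\nu}}\big\rfloor$$
*examples on all distributions that a chain separates at cost $21q$. The learner may output any hypothesis that can be evaluated in polynomial time.*

The proof is in Appendix B. One class is cut out by a halfspace, apart from rare false positives. A chain handles these cheaply by first removing the few classes that contain them. An efficient learner cannot tell which classes those are.

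**Corollary 16.** *Under Assumption 14, no polynomial-time algorithm finds a class order that minimizes the objective $Q'$ of Liu et al. (2017), even up to a constant factor.*

**Proof.** Draw a sample from the distribution of Appendix B, and multiply its inputs by $q^{-1/2}$. That appendix supplies an order and a vector $w_i$ for every class, with $\sum_i\|w_i\|^2\le21q$.

Give class $i$ the weights $\sqrt q\,w_i$ on the input and $-(\|w_i\|+1)$ on each earlier prediction. This separates class $i$ from all other classes with functional margin $1$. Hence $\min Q'=O(q^2)$.

Conversely, take any order with $Q'=O(q^2)$. Dropping the weights on predictions and undoing the scaling shows that its chain separates the original sample at cost $O(q)$. The perceptron algorithm then solves all its binary problems with $O(q)$ updates in total.

The resulting chain is consistent with the sample, and is described by $O(q)$ examples and $O(q\log q)$ further bits. By sample compression (Littlestone and Warmuth, 1986), its expected error is $O(q\log(mq)/m)+o(1)=o(1)$. Appendix B shows that no efficient learner achieves this. ∎

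## 5. Learning Algorithm

A block matrix is positive semidefinite exactly when it is a Gram matrix. Taking the Gram matrix of the rows of $A$ and the columns of $B$, we see that minimizing $J$ is the convex program
$$\begin{aligned}\min_{X,Y,W,\xi}\quad&\operatorname{tr}X+\sum_t\xi_t^2\\ \text{subject to}\quad&\begin{pmatrix}X&W\\W^\top&Y\end{pmatrix}\succeq0,\qquad Y_{kk}\le1\quad(k\in[n]),\\&\langle W,Z(x_t,y_t,j)\rangle\ge1-\xi_t\quad(t\in[m],\ j\ne y_t).\end{aligned}$$

The matrix has order $d+\binom q2$ for the pair encoding and $qd+q$ for the chain encoding. The program is strictly feasible and its value is at most $m$, so its variables may be confined to a ball of polynomial radius. For rational data, the ellipsoid method therefore finds a feasible point within $1$ of the optimum in polynomial time.

Projecting each block of $W$ onto the span of the inputs preserves the training scores and does not increase $\|W\|_\star$. Thus $d$ can be replaced by $m$, and all upper bounds apply to kernels. The learner does not need to know $Q$, and Theorem 7 can be evaluated on its output.

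## 6. Applications

Both applications use the pair encoding on the inputs $(x,1)/\sqrt2$. They rely on the fact that each comparison may have its own threshold at little cost.

**Lemma 17.** *Let $\rho=1+\max_v\|w_v\|$. Suppose that every column of $W$ has the form $\pm\sqrt2\,(w_v,\tau)$ with $|\tau|\le\rho$, where $v$ and $\tau$ depend on the column. Then $\|W\|_\star^2\le12\sum_v\|w_v\|^2+8$.*

**Proof.** Let $A$ have the columns $2(w_v,0)$ and one more column $2(0,\rho)$. Each column of $W$ combines two of these, with coefficients of absolute value at most $1/\sqrt2$. Finally, $\|A\|_F^2=4\sum_v\|w_v\|^2+4\rho^2$ and $\rho^2\le2+2\sum_v\|w_v\|^2$. ∎

### 6.1 Multi-label Classification

Let the label vectors lie in a known set $\mathcal Y\subseteq\{0,1\}^q$ of size $N\ge2$. A multi-label chain scores label $i$ by $\langle w_i,x\rangle+\langle u_i,y\rangle$, where $u_i$ is supported on the earlier labels. Its cost is $\sum_i\|w_i\|^2$ plus all its squared hinge losses on the sample. The weights $u_i$ are not charged. Let $Q$ be the infimum of this cost over all orders and weights, raised to $1$ if it is smaller.

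**Corollary 18.** *Treat the elements of $\mathcal Y$ as classes. With probability at least $1-\delta$, the learner mispredicts the label vector with probability at most*
$$\frac Cm\Big(\big(Q+N^2\sqrt Q\big)\log^2(mN)+\log\frac1\delta\Big).$$

**Proof.** Fix a chain. For $y\ne y'$, let $i$ be the first label in its order on which they differ. Then $\langle u_i,y\rangle=\langle u_i,y'\rangle$. Let $\tau$ be this number, truncated to $[-\|w_i\|-1,\|w_i\|+1]$. Truncation increases no hinge loss, because $|\langle w_i,x\rangle|\le\|w_i\|$.

Score $y$ against $y'$ by $(y_i-y_i')(\langle w_i,x\rangle+\tau)$. The loss $L$ of the resulting matrix is at most the total loss of the chain, and Lemma 17 bounds its norm. Hence $\min J\le20Q$, and Theorem 7 applies. ∎

If each example has at most $s$ labels, then $N\le(q+1)^s$. For fixed $s$, the running time and the coefficient of $\sqrt Q$ are polynomial in $q$.

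### 6.2 Ordinal Classification

Suppose that the classes occupy intervals of a score $\langle w,x\rangle$, in an unknown order and with gaps of length at least $2$. The chain that follows the grades pays for $w$ once per grade. By Lemma 17, the shared norm pays for it once. The learner's error is therefore $\tilde O\big((\|w\|^2+q^2\|w\|)/m\big)$.

## 7. Conclusion

The guarantee that the easy-to-hard paradigm aims for can be obtained by convex optimization, with no search over orders. The same holds for trees and codes. In both cases the price is a term proportional to $\sqrt Q$, and for chains some price must be paid by every efficient learner under LWE.

Two questions remain open. When $Q=O(q)$, the overhead of efficient learning for chains lies between $2^{(\log q)^{1-\nu}}$ and $\tilde O(\sqrt q)$, and we do not know its exact order. For multi-label problems, our method is efficient only when the number of possible label vectors is polynomial.

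## Appendix A. Proof of Lemma 9

Let $\mathcal N=\mathcal N(\mathcal F,2m)$ and $u=8\ln(2\mathcal N/\delta)>4$. Let $k(f)$ count the examples with $f<1/2$.

Suppose that some $f$ has $mP(f\le0)>6k(f)+2u$. This mean exceeds $8$. By Chebyshev's inequality, with probability at least $1/2$, a second sample of size $m$ contains more than $3k(f)+u$ points with $f\le0$.

Fix the double sample and a $1/5$-cover of $\mathcal F$ on it. For an element $\tilde f$ of the cover, mark the points with $\tilde f<1/4$. If $\tilde f$ covers $f$, then every point with $f\le0$ is marked, and every marked point has $f<1/2$. So the numbers $a,b$ of marks in the first and second samples satisfy $b>3a+u$. In particular, $b-a\ge(a+b)/2$ and $a+b\ge u$.

Now swap corresponding points of the two samples independently with probability $1/2$. This preserves their distribution and the sum $a+b$. The difference $b-a$ becomes a sum of at most $a+b$ independent signs. By Hoeffding's inequality, the event above has probability at most $e^{-u/8}$ for each $\tilde f$. The failure probability is therefore at most $2\mathcal Ne^{-u/8}=\delta$. ∎

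## Appendix B. Proof of Theorem 15

Decrypting lattice ciphertexts by polynomial threshold functions goes back to Klivans and Sherstov (2009). Diakonikolas et al. (2022) and Tiegel (2023) use it for halfspaces with rare label errors. Our addition is to absorb those errors into the order of a chain, which makes the data noise-free.

**Parameters.** For large $k$, put
$$b=\lceil k^{1-\nu/2}\rceil,\qquad K=\big\lceil2^{k^{1-\nu}}\big\rceil,\qquad q=1+2^{\lceil k^{1-\nu/4}\rceil},\qquad M=(q-1)K .$$
Since $(\log_2q)^{1-\nu}=o(k^{1-\nu})$, we have $m\le M/2$. We represent $\mathbb R/\mathbb Z$ by $[-\frac12,\frac12)$.

Let $\Delta$ be the least integer that is at least $40(b+1)$ and congruent to $2$ modulo $4$. Let $T$ be the Taylor polynomial of the cosine of degree $\Delta$. For this degree, $T(u)\le\cos u$ for every real $u$. For $|u|\le2\pi(b+1)$, we also have
$$\cos u-T(u)\le\frac{|u|^{\Delta+2}}{(\Delta+2)!}\le\Big(\frac{2\pi e}{40}\Big)^{\Delta+2}\le\frac15 .\tag{5}$$

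**The distribution.** Take $M$ challenge pairs $(a_t,a_t')$, which are either LWE samples or uniform. Draw independent uniform bits $z_t$, and put $p_t=a_t'+z_t/2\bmod1$.

Let $\phi_t$ list all monomials of degree at most $\Delta$ in $(a_t,p_t)$, divided by the square root of their number. There are at most $(k+2)^\Delta$ of them, and $\|\phi_t\|\le1$.

Split $[M]$ into $q-1$ groups of size $K$, and let $g(t)\in[q-1]$ be the group of $t$. Define
$$x_t=\tfrac12\big(\phi_t,\ e_t,\ e_{g(t)},\ 1\big),\qquad y_t=\begin{cases}q&\text{if }z_t=1,\\ g(t)&\text{if }z_t=0.\end{cases}$$
Let $D$ be uniform on these $M$ examples. It can be built in time polynomial in $q$ without knowing the secret.

**LWE samples give a cheap chain.** Suppose that $a_t'=\langle a_t,s\rangle+\varepsilon_t\bmod1$. With probability $1-o(1)$, every $|\varepsilon_t|$ is at most $1/8$. Let $\theta_t=p_t-\langle a_t,s\rangle$, computed over the reals, so that $\theta_t\equiv\varepsilon_t+z_t/2\pmod1$.

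Call $t$ *exceptional* if $|\langle a_t,s\rangle|>b$, and put $U_t=1-T(2\pi\theta_t)$.

- If $z_t=1$, then $U_t\ge1-\cos2\pi\theta_t\ge1$.
- If $z_t=0$ and $t$ is not exceptional, then (5) gives $U_t\le1-\cos(\pi/4)+1/5\le1/2$.

The quantity $4U_t-3$ is a polynomial of degree $\Delta$ in $(a_t,p_t)$, whose coefficients have absolute sum $k^{O(b)}$. Hence it equals $\langle w,x_t\rangle$ for a vector $w$ with $\|w\|^2=k^{O(b)}=o(q)$.

Call a class $i<q$ *exceptional* if group $i$ contains an exceptional index. Order the classes in three stages.

1. The exceptional classes come first. Class $i$ uses the vector $(0,\,4\sum_{t:y_t=i}e_t,\,0,\,-2)$. It scores $1$ on class $i$ and $-1$ on all other examples, at cost at most $16K+4$.
2. Class $q$ comes next and uses $w$. It scores at least $1$ on class $q$ and at most $-1$ on every later class, at cost $o(q)$.
3. The other classes come last. Class $i$ uses $(0,0,4e_i,-2)$. It scores $1$ on class $i$ and $-1$ on every later class, at cost $20$.

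By Hoeffding's inequality, an index is exceptional with probability at most $2e^{-2b^2/k}\le2e^{-2k^{1-\nu}}=o(K^{-2})$. The expected cost of the first stage is therefore $M\cdot o(K^{-2})\cdot O(K)=o(q)$. By Markov's inequality, with probability $1-o(1)$ this chain separates $D$ at cost $21q$.

**The distinguisher.** Run the learner on $m$ examples from $D$, draw one more example, and answer "LWE" if it is classified correctly.

For LWE samples, a learner as in the theorem errs with probability at most $1/5+o(1)$.

For uniform pairs, the inputs $x_t$ are independent of the bits $z_t$. With probability at least $1/2$ the test index does not occur in the training sample. Its label is then uniform on two classes, given everything the learner has seen. So the learner errs with probability at least $1/4$.

The distinguisher thus has advantage $1/20-o(1)$. Its running time is polynomial in $q$, which is $2^{O(k^{1-\nu/4})}$. This contradicts Assumption 14. ∎
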